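# Instrument Selection with Iterated Adaptive Lasso: Signal Thresholds under Heteroskedasticity with Proportionally Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how strong the relevant instruments must be for a first stage estimator to select exactly them. The number $q$ of instruments and the number $q_0$ of relevant ones may both be proportional to the sample size $n$, with $q/n$ bounded by a constant below one. The instruments are an unknown, well conditioned linear transformation of iid sub-Gaussian variables. The errors are conditionally normal, with variances bounded above and below.

Suppose that the error covariance is scaled by an unknown function of the instruments, which a known dictionary of polynomial size approximates. Then, as $q\to\infty$, an iterated adaptive lasso has the oracle property once all standardized nonzero coefficients exceed $\sqrt{2\log q}+\sqrt{2\log q_0}$ by a fixed factor. The standardization is that of generalized least squares, with one common number added to every variance. We prove a matching lower bound for all selectors when $q-q_0=q^{1-o(1)}$ and either the instruments are uncorrelated, or their precision matrix is sparse and $q_0=q^{1-o(1)}$. When the bounded heteroskedasticity has no structure, an unweighted version succeeds at the homoskedastic threshold for the average variance.

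JEL Codes: C13, C26, C52, C55.

Keywords: Exact Selection, Feasible GLS, Many Instruments, Oracle Property.

## 1 Introduction

Applied researchers often face a long list of candidate instruments, each with a small first stage coefficient, and errors whose variance changes with the instruments. They need to know when the relevant instruments can be told apart from the rest. They also need to know whether heteroskedasticity makes this harder or easier.

Caner and Fan (2012) select instruments by the adaptive lasso of Zou (2006). Their Theorem 1 gives selection consistency and the oracle normal limit in a multivariate heteroskedastic reduced form. It keeps the number of instruments and the coefficients fixed, so it does not say how small a coefficient can be detected.

Several papers let the dimension grow. Zou and Zhang (2009) allow it to be a power of $n$ below one. Belloni, Chen, Chernozhukov and Hansen (2012) estimate sparse optimal instruments under heteroskedasticity, without aiming at exact selection. Wagener and Dette (2013) prove an oracle property for a variance weighted adaptive lasso in sparse models. Zhang (2013) obtains exact selection by iterated lasso fits when the coefficients exceed $C\sqrt{\log q/n}$, where $C$ depends on the design. Fletcher, Rangan and Goyal (2009) and Wang, Wainwright and Ramchandran (2010) give necessary conditions that cover $q_0$ proportional to $n$.

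The constant $\sqrt{2\log q}+\sqrt{2\log q_0}$ is familiar from homoskedastic sparse models. See Genovese, Jin, Wasserman and Yao (2012), Ji and Jin (2012), and Butucea, Ndaoud, Stepanova and Tsybakov (2018). For independent regressors, Ndaoud and Tsybakov (2020) give a near optimal selector based on sample splitting. Roy, Tewari and Zhu (2023) obtain the sharp constant when $q_0=O(\log q)$. In proportional dimensions, Papailiopoulos (2026) reaches the sharp threshold for binary coefficients with an iid normal design and iid normal noise. These results do not give the threshold when the variances depend on the regressors.

We find this threshold for $q\le(1-1/K)n$, where $K$ is a constant, and for any $q_0$. We assume well conditioned sub-Gaussian instruments and conditionally normal errors with a bounded variance function $\omega(z)$. Coefficients must then be standardized by the matrix

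$$nE\left[\frac{zz'}{\omega(z)+\kappa}\right],\qquad\text{where}\qquad E\left[\frac{\kappa}{\omega(z)+\kappa}\right]=\frac{q_0}{n}.$$

Theorem 1 attains the resulting threshold in polynomial time. It uses no knowledge of $q_0$ or of the instrument covariance, and it learns $\omega$ from a dictionary. Theorem 2 shows, for the covariance structures and dimensions listed in the abstract, that no selector does better even when $\omega$ is known. Theorem 3 drops the dictionary. It shows that bounded heteroskedasticity of any form never calls for a stronger signal than the homoskedastic threshold with the same average variance. It also covers a class of non-normal errors, and it recovers the conclusions of Caner and Fan's Theorem 1 under their own assumptions.

Several ingredients are borrowed. The iteration with zero-one weights, and the idea that its mistakes decrease geometrically, come from Zhang (2013). We run it with a penalty far below the usual level, which removes the design constant from the threshold. The equation for $\kappa$ is of the type introduced by Marchenko and Pastur (1967), and we use leave-one-out calculations as in El Karoui et al. (2013). Weighting by estimated variances goes back to Carroll (1982) and Robinson (1987). Bellec and Tsybakov (2017) apply Gaussian concentration to penalized least squares. We apply it to single coefficients.

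Section 2 gives the model and the main theorem. Section 3 gives the lower bound, and Section 4 the algorithm. Section 5 treats unrestricted heteroskedasticity, and Section 6 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\triangle$ for symmetric difference. "W.p.a.1" means with probability approaching one.

## 2 Estimating the Reduced Form by Iterated Adaptive Lasso

The reduced form is

$$X=Z\gamma^0+\nu,\tag{1}$$

where $X$ and $\nu$ are $n\times p$, $Z$ is $n\times q$, and $\gamma^0$ is $q\times p$. The rows of $Z$, $\nu$ and $\gamma^0$ are $z_i'$, $\nu_i'$ and $\gamma_j^{0\prime}$. The columns of $Z$ are $Z_j$. Let $\mathcal A=\{j:\gamma_j^0\ne0\}$ and $q_0=|\mathcal A|$.

The numbers $p$, $K\ge2$ and $\epsilon\in(0,1)$ are fixed. All other features of the model may change with $n$. Let $L\to\infty$ satisfy $\log q\le L=O(\log n)$. When $q\to\infty$, the sharp choice is $L=\log q$.

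Divide row $i$ of $X$ and $Z$ by an estimated standard deviation $\hat h(z_i)^{1/2}$, and call the results $\bar X$ and $\bar Z$. For $y\in\mathbb R^n$ and $B\subseteq\{1,\dots,q\}$, define

$$b(y,B)=\arg\min_b\Big\{\tfrac12\|y-\bar Zb\|^2+\lambda\sum_{j\notin B}|b_j|\Big\},\qquad \lambda=\sqrt n\,L^{1/3}.\tag{2}$$

This is an adaptive lasso with weights zero and one.

To combine the $p$ equations, fix a finite set $U$ of unit vectors in $\mathbb R^p$ such that

$$\max_{a\in U}\frac{|a'x|}{(a'\Omega a)^{1/2}}\ge\frac{\|\Omega^{-1/2}x\|}{1+\epsilon}\tag{3}$$

for all $x$ and all symmetric $\Omega$ with eigenvalues in $[1/K,K]$. Any sufficiently fine net of the sphere will do. For $p=1$ take $U=\{1\}$.

Starting from a set $B_0$, iterate

$$B_{t+1}=\Big\{j:\ \hat d_j\,|b_j(\bar Xa,B_t)|>(1+\epsilon)\hat\sigma_a\sqrt{2L}\ \text{ for some }a\in U\Big\}.\tag{4}$$

Section 4 defines $\hat h$, $B_0$ and the scale estimates $\hat d_j$ and $\hat\sigma_a$. The selected set is $\mathcal A_n=B_T$, with $T=\lceil\log_2n\rceil$. The estimator $\hat\gamma$ is ordinary least squares on the instruments in $\mathcal A_n$, with all other rows zero.

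**Assumptions.**

1. The $z_i=\Sigma^{1/2}w_i$ are iid. The entries of $w_i$ are iid with mean zero, variance one and $E\exp(w_{ij}^2/K^2)\le2$. The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $1\le q_0\le q\le(1-1/K)n$.

2. The triples $(z_i,\Omega_i,\nu_i)$ are iid, and $\nu_i\sim N(0,\Omega_i)$ given $(z_i,\Omega_i)$. The eigenvalues of $\Omega_i$ lie in $[1/K,K]$.

3. (a) $\Omega_i=\omega(z_i)\Omega$, where $\Omega$ is nonrandom and $\operatorname{tr}\Omega=p$. The values of $\omega$ and the eigenvalues of $\Omega$ lie in $[1/K,K]$.

   (b) There is a known finite set $\mathcal H$ of functions from $\mathbb R^q$ to $[1/K,K]$ such that $\log|\mathcal H|=O(L)$ and $\min_{h\in\mathcal H}E(h(z_i)-\omega(z_i))^2\to0$.

Assumption 1 involves no irrepresentable condition and no sparsity of $\Sigma^{-1}$. Assumption 3(b) holds, for example, when $\omega$ is an unknown $K$-Lipschitz function of a fixed number of instruments whose identity is unknown. In that case $\mathcal H$ consists of step functions of each such group of instruments, with cells and values on slowly refining grids.

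Define $\kappa>0$ and $\mathcal I$ by

$$nE\left[\frac{\kappa}{\omega(z_i)+\kappa}\right]=q_0,\qquad \mathcal I=nE\left[\frac{z_iz_i'}{\omega(z_i)+\kappa}\right].\tag{5}$$

Put $s_j=((\mathcal I^{-1})_{jj})^{1/2}$. The strength of instrument $j$ is $\mu_j=\|\Omega^{-1/2}\gamma_j^0\|/s_j$. Our signal condition is

$$\min_{j\in\mathcal A}\mu_j\ge(1+\epsilon)^3\big(\sqrt{2L}+\sqrt{2\log q_0}\big).\tag{6}$$

The sandwich covariance of least squares on the true instruments is

$$V=\sum_{i=1}^n\Omega_i\otimes(Z_{\mathcal A}'Z_{\mathcal A})^{-1}z_{i\mathcal A}z_{i\mathcal A}'(Z_{\mathcal A}'Z_{\mathcal A})^{-1}.$$

**Theorem 1.** *Let Assumptions 1–3 and (6) hold. Then:*

*(i) The total variation distance between the law of $V^{-1/2}\operatorname{vec}(\hat\gamma_{\mathcal A}-\gamma^0_{\mathcal A})$ and $N(0,I_{pq_0})$ tends to zero.*

*(ii) $P(\mathcal A_n=\mathcal A)\to1$.*

The theorem applies along every sequence of coefficients satisfying (6), so it holds uniformly over them. Condition (6) excludes the $n^{-1/2}$ coefficients behind the critique of Leeb and Pötscher (2005).

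To interpret (5), let $n_*=q_0/\kappa=nE[1/(\omega+\kappa)]$. The proof of Theorem 2 shows that $\sum_j(n_*s_j^2-(\Sigma^{-1})_{jj})^2$ is bounded. Hence $n_*$ acts as the effective sample size for nearly all instruments. Since $n-q_0=nE[\omega/(\omega+\kappa)]$, Chebyshev's covariance inequality gives

$$\frac{n-q_0}{E\omega}\le n_*\le(n-q_0)E(1/\omega).\tag{7}$$

Both inequalities are strict unless $\omega$ is constant. When $q_0/n\to0$, $n_*$ is asymptotic to the classical GLS value $nE(1/\omega)$.

As an example, let $q=0.9n$ and $q_0=n/2$, and let $\omega$ equal $1/5$ or $9/5$ with equal probability. Then $\kappa=3/5$ and $n_*=5n/6$. Homoskedastic errors with the same average variance give $n/2$. Least squares on all the instruments has only $n/10$ degrees of freedom.

### 2.1 The Second Stage

On the event $\mathcal A_n=\mathcal A$, a GMM or generalized empirical likelihood estimator based on the selected instruments equals the one based on the true instruments. Under the conditions of Theorem 1, the hybrid estimators therefore inherit any limit law of their infeasible counterparts. When $q_0$ grows, that law must come from a many instrument theory for the estimator in question.

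## 3 Selection Inconsistency below the Threshold

Let $\Theta(t)$ be the set of matrices $\gamma^0$ with exactly $q_0$ nonzero rows and $\min_{j\in\mathcal A}\mu_j\ge t$. The selectors in this section may use $q_0$, $\omega$, $\Omega$ and the law of the instruments.

**Theorem 2.** *Let Assumptions 1, 2 and 3(a) hold, with $q\to\infty$ and $\log(q-q_0)/\log q\to1$. Suppose that either*

*(a) $\Sigma$ is diagonal, or*

*(b) each row of $\Sigma^{-1}$ has at most $\Delta=q^{o(1)}$ nonzero entries, and $\log q_0/\log q\to1$.*

*Put $t=(1-\epsilon)(\sqrt{2\log q}+\sqrt{2\log q_0})$. Then every sequence of selectors $\hat{\mathcal A}$ satisfies*

$$\inf_{\gamma^0\in\Theta(t)}P(\hat{\mathcal A}=\mathcal A)\to0.$$

Since $\epsilon$ is arbitrary, Theorems 1 and 2 with $L=\log q$ give the exact first order threshold whenever both apply. They do so for each variance function separately. Case (b) includes autoregressive instruments and instruments correlated within small blocks. For other $\Sigma$, condition (6) remains sufficient, but we do not claim that it is necessary.

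## 4 Algorithm and Tuning

Let $M$ and $\bar M$ project on the orthogonal complements of the columns of $Z$ and $\bar Z$. Let $M_F$ and $\bar M_F$ do the same for the columns in a set $F$. If $Z$ lacks full column rank, which is exponentially unlikely under Assumption 1, the output is arbitrary.

**Iterated Adaptive Lasso Algorithm**

1. Let $r_i'$ be row $i$ of $MX$, and let $\alpha=q/n$. Form

$$y_i=\frac{\|r_i\|^2-\alpha n^{-1}\sum_l\|r_l\|^2}{p(1-\alpha)^2}.\tag{8}$$

   Choose $\hat h\in\mathcal H$ to minimize $\sum_i(y_i-h(z_i))^2$, and form $\bar X$ and $\bar Z$.

2. Let $\tilde\gamma$ be ordinary least squares on all instruments. Set $B_0=\{j:\|\tilde\gamma_j\|>\lambda/n\}$.

3. Set $\hat\sigma_a^2=\|\bar M\bar Xa\|^2/(n-q)$. With $R=\sqrt n\,L^{-1/4}$, set

$$\hat d_j=\min\Big\{\|\bar Zu\|:\ u_j=1,\ \sum_{l\notin B_0}|u_l|\le R\Big\}.\tag{9}$$

4. Run (4) for $T$ rounds, and refit by least squares.

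Formula (8) corrects the bias of squared residuals under many regressors, a problem studied by Cattaneo, Jansson and Newey (2018). Program (9) is a nodewise regression in the spirit of Zhang and Zhang (2014), with the coefficients in $B_0$ left free.

The main costs are one pass through $\mathcal H$, $q$ convex quadratic programs, and $|U|T$ lasso fits. The exponents of $L$ are chosen to suit the proofs. They are not finite sample recommendations.

## 5 Heteroskedasticity of Unrestricted Form

The *unweighted* algorithm sets $\hat h\equiv1$. In this section $\mu_j$ is computed from (5) with $\omega\equiv1$. Then $\mathcal I=(n-q_0)\Sigma$, and

$$\mu_j=\|\Omega^{-1/2}\gamma_j^0\|\sqrt{(n-q_0)/(\Sigma^{-1})_{jj}}.$$

The following alternative to Assumption 2 allows skewed, heavy tailed or serially dependent errors.

**Assumption 4.** The instruments are normal. There is a nonrandom matrix $\Pi$ with a fixed number of columns such that $\nu$ is independent of $Z$ given $Z\Pi$. The projection of $\nu$ on the columns of $Z\Pi$ has norm $O_p(1)$. Finally, $\nu'\nu/n-\Omega\to_p0$ for a nonrandom $\Omega$ with eigenvalues in $[1/K,K]$.

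**Theorem 3.** *Consider the unweighted algorithm.*

*(a) Under Assumptions 1 and 2 and condition (6) with $\Omega=E\Omega_i$, both conclusions of Theorem 1 hold.*

*(b) Under Assumptions 1 and 4 and condition (6), w.p.a.1 $\mathcal A_n=\mathcal A$ and $\hat\gamma$ equals least squares on $\mathcal A$.*

*(c) Suppose instead that $q$ and $\gamma^0$ are fixed, $Z'Z/n$ has a positive definite probability limit, $\|\nu\|_F^2=O_p(n)$, and $n^{-1/2}\operatorname{vec}(Z'\nu)$ has a centered normal limit. Then the conclusion of (b) holds, so $\sqrt n(\hat\gamma_{\mathcal A}-\gamma_{\mathcal A}^0)$ has the oracle sandwich limit.*

In part (a), $\Omega_i$ may depend in any way on all the instruments and on unobserved variables. Nevertheless only its mean enters (6), and the algorithm uses no robust standard errors. The reason is that heteroskedasticity inflates the relevant variances only along a subspace of bounded dimension. Noise in that subspace is negligible relative to $\sqrt L$.

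Under the conditions of Theorem 2, the case $\omega\equiv1$ shows that the constant in part (a) cannot be lowered over this class of errors. The hypotheses of part (c) follow from Assumptions 1, 3 and 5 of Caner and Fan (2012).

## 6 Conclusion

We have extended the oracle property of adaptive lasso instrument selection to proportionally many instruments and shrinking coefficients. Under Assumptions 1–3 and the conditions of Theorem 2, equation (5) determines the exact signal threshold. Bounded heteroskedasticity that cannot be learned still allows selection at the homoskedastic threshold.

The results are first order and asymptotic. We have not treated $q\ge n$. Nor have we found the best threshold for a given non-normal error law, or for a given dense precision matrix.

## APPENDIX

The positive constants $c$ and $C$ do not depend on $n$ and may change between lines. We write $\mathbb R^F$ for the vectors in $\mathbb R^q$ supported on $F$, and $\iota_j$ for the $j$th unit vector. We use four published results.

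**(T1)** Under Assumption 1, take any prescribed set of at least $(1-1/(2K))n$ rows of $Z$. Their singular values lie in $[c\sqrt n,C\sqrt n]$, except with probability $Ce^{-cn}$ (Rudelson and Vershynin, 2009, Theorem 1.1 and Proposition 2.3). On this event, the same is true after dividing the rows by any numbers in $[K^{-1/2},K^{1/2}]$.

**(T2)** If $w$ has independent, centered, unit variance, uniformly sub-Gaussian entries, then

$$P(|w'Qw-\operatorname{tr}Q|>x)\le2\exp\{-c\min(x^2/\|Q\|_F^2,\ x/\|Q\|)\}$$

(Rudelson and Vershynin, 2013). Hence $\operatorname{Var}(z_i'Qz_i)\le C\|Q\|_F^2$. For any uniformly bounded random variable $\phi$, it follows that

$$\|E[(\phi-E\phi)z_iz_i']\|_F\le C,\tag{10}$$

because the trace inner product of this matrix with $Q$ is $\operatorname{Cov}(\phi,z_i'Qz_i)$.

**(T3)** An $\ell$-Lipschitz function of a standard normal vector deviates from its mean by more than $\ell x$ with probability at most $2e^{-x^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). So the largest of $N$ such deviations is at most $\ell(\sqrt{2\log N}+O_p(1))$. If the function is odd, its mean is zero.

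**(T4)** If centered normal vectors $\zeta$ and $\zeta^*$ satisfy $E(\zeta_j-\zeta_l)^2\ge E(\zeta_j^*-\zeta_l^*)^2$ for all $j,l$, then $E\max_j\zeta_j\ge E\max_j\zeta_j^*$ (Vershynin, 2018, Theorem 7.2.11).

### Lemmas for Theorem 1

Let $(z_i,h_i)$ be iid, with $1/K\le h_i\le K$ and any dependence within a pair. Define $\kappa$ and $\mathcal I$ by (5), with $h_i$ in place of $\omega(z_i)$. Since $\kappa/(K+\kappa)\le1-1/K$, we have $\kappa\le K^2$. So the eigenvalues of $\mathcal I$ lie in $[cn,Cn]$. For a set $I$ of rows, put

$$\Phi(F,v,I)=\min_{u\in v+\mathbb R^F}\sum_{i\notin I}\frac{(z_i'u)^2}{h_i},\qquad \Phi_0(F,v)=\min_{u\in v+\mathbb R^F}u'\mathcal Iu.$$

**Lemma 1.** *Let Assumption 1 hold and let $k=o(n)$. Then $\Phi(F,v,I)=\Phi_0(F,v)+o_p(n)$, uniformly over $|F\triangle\mathcal A|\le k$, $|I|\le k$, and unit vectors $v$ with at most $k$ nonzero entries.*

**Proof.** First fix $(F,v,I)$ and discard the rows in $I$. This leaves $n'=n-o(n)$ rows. Let $\mathcal E$ be the event that the bounds in (T1) hold for these rows, and also when any one of them is left out. Then $P(\mathcal E^c)\le Ce^{-cn}$.

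On $\mathcal E$, comparison with $u=v$ shows that the minimizer $\hat u$ and all leave-one-out minimizers have norm at most a constant $C_0\ge1$. Let $\Phi^*$ be the minimum under the added constraint $\|u\|\le C_0$. Let $\Phi_i^*$ and $u^{(i)}$ be the constrained minimum and a minimizer when row $i$ is left out.

*Concentration.* We have

$$0\le\Phi^*-\Phi_i^*\le K(z_i'u^{(i)})^2.$$

Given the other rows, the right side has a bounded exponential moment. Write $E_i$ for expectation given the first $i$ rows. The martingale differences of $\Phi^*$ are $D_i=(E_i-E_{i-1})(\Phi^*-\Phi_i^*)$. Jensen's inequality gives $E_{i-1}e^{c|D_i|}\le C$, and hence $E_{i-1}e^{xD_i}\le e^{Cx^2}$ for small $|x|$. By Chernoff's bound, for $0<\eta<1$,

$$P(|\Phi^*-E\Phi^*|>\eta n)\le2e^{-c\eta^2n}.\tag{11}$$

*Leverages.* Let $G=\sum_iz_{iF}z_{iF}'/h_i$, and let $G_i$ omit row $i$. Put $t_i=z_{iF}'G_i^{-1}z_{iF}$ and $t=\operatorname{tr}(\Sigma_{FF}G^{-1})$. Both are zero if $F$ is empty.

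The matrix $G_i^{-1}$ is independent of $z_i$. On $\mathcal E$, both $G_i^{-1}$ and $G^{-1}$ have norm $O(1/n)$, and their difference has rank at most one. Applying (T2) given the other rows, and then a union bound, gives $\max_i|t_i-t|=o_p(1)$.

The leverages $t_i/(h_i+t_i)$ sum to $|F|=q_0+o(n)$. The averages of $x/(h_i+x)$ are uniformly Lipschitz in $x\ge0$, so they approach their means uniformly on bounded intervals. The mean has derivative bounded away from zero on such intervals, and $t\le C$ on $\mathcal E$. It follows from (5) that $\max_i|t_i-\kappa|=o_p(1)$.

*The mean.* Let $v^0$ attain $\Phi_0$. Then $\|v^0\|\le C$, and $v^{0\prime}\mathcal Iu=\Phi_0$ for every $u\in v+\mathbb R^F$. On $\mathcal E$, the normal equations and the leave-one-out residual formula give

$$\Phi^*=\sum_i\frac{(z_i'v^0)(z_i'\hat u)}{h_i}=\sum_i\frac{(z_i'v^0)(z_i'u^{(i)})}{h_i+t_i}.$$

Let $\Psi$ be the last sum with $\kappa$ in place of $t_i$. Since $u^{(i)}$ is independent of row $i$, $E\Psi=(n'/n)\Phi_0$. The ratio $(\Phi^*-\Psi)/n$ tends to zero in probability and has a bounded second moment. Thus $E\Phi^*=\Phi_0+o(n)$. This holds along every sequence of triples $(F,v,I)$, and therefore uniformly.

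*Uniformity.* There are $e^{o(n)}$ choices of $F$, $I$ and the support of $v$. For each choice, $\Phi-\Phi_0$ is a quadratic form in $v$. Its largest absolute value on the sphere is at most twice that on a $1/4$-net with at most $9^k$ points. A union bound using (11) and the bound on $P(\mathcal E^c)$ finishes the proof. **Q.E.D.**

The leverage argument also applies with $h_i=1$ and all $q$ columns. It shows that the ordinary leverages are asymptotically equal. Since they sum to $q$,

$$\max_i|M_{ii}-(1-\alpha)|=o_p(1).\tag{12}$$

**Lemma 2.** *Under Assumptions 1–3, $n^{-1}\sum_i(\hat h(z_i)-\omega(z_i))^2=o_p(1)$.*

**Proof.** Write $\omega_i=\omega(z_i)$, and let $\bar\omega$ be their average. Put $G=Z'Z$ and $Q=G^{-1}(\sum_l\omega_lz_lz_l')G^{-1}$. Let $G_i$ and $Q_i$ be the same matrices computed without row $i$. For $l\ne i$ we have $M_{il}=-M_{ii}z_i'G_i^{-1}z_l$. Therefore

$$p^{-1}E(\|r_i\|^2\mid Z)=M_{ii}^2(\omega_i+z_i'Q_iz_i).$$

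By (T1), $Q_i$ and $Q$ have norm $O(1/n)$. Their difference has rank at most three. Put $\beta=\operatorname{tr}(\Sigma Q)$. By (T2) and (12), the last display equals $(1-\alpha)^2(\omega_i+\beta)+o_p(1)$, uniformly in $i$.

Its average over $i$ also equals $n^{-1}\sum_iM_{ii}\omega_i=(1-\alpha)\bar\omega+o_p(1)$. Hence $\beta=\alpha\bar\omega/(1-\alpha)+o_p(1)$. Substituting in (8) gives

$$\max_i|E(y_i\mid Z)-\omega_i|=o_p(1).$$

Given $Z$, each sum $\sum_ih(z_i)y_i$ is a quadratic form of bounded operator norm in $np$ standard normal variables. By (T2) and $\log|\mathcal H|=o(n)$, it equals $\sum_ih(z_i)\omega_i+o_p(n)$, uniformly over $\mathcal H$. So $\hat h$ minimizes $\sum_i(h(z_i)-\omega_i)^2$ up to $o_p(n)$. That minimum is $o_p(n)$ by Assumption 3(b). **Q.E.D.**

From now on, the reference variances are $h_i=\omega(z_i)$ for Theorem 1, and $h_i=1$ for Theorem 3. Given $\delta_n\to0$, call a vector $\bar h\in[1/K,K]^n$ *accurate* if $|\bar h_i/h_i-1|\le\delta_n$ outside a set $I$ of at most $\delta_nn$ rows. By Lemma 2, we can choose $\delta_n$ so that $(\hat h(z_i))_i$ is accurate w.p.a.1. For the unweighted algorithm this is trivially true. Set

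$$m=\lceil nL^{-3/5}\rceil,\qquad k=\lceil nL^{-1/4}\rceil+\lceil\delta_nn\rceil+2,$$

so that $m=o(k)$ and $k=o(n)$.

Let $\mathcal S$ consist of all $S\supseteq\mathcal A$ with $|S\setminus\mathcal A|\le m$. For the design $\bar Z$ weighted by $\bar h$, consider the residuals $\bar M_{S\setminus j}\bar Z_j$ with $j\in S\in\mathcal S$. Let $d_j$ be the smallest norm among those belonging to instrument $j$. Let $\mathcal G$ be the set of all these residuals, scaled to unit length.

**Lemma 3.** *Under the hypotheses of Theorem 1, 3(a) or 3(b):*

*(a) Uniformly over accurate $\bar h$, $|F\triangle\mathcal A|\le k$ and $j\notin F$, the residual $g=\bar M_F\bar Z_j$ satisfies $s_j\|g\|\ge1-o_p(1)$ and $\|g_I\|=o_p(1)\|g\|$.*

*(b) For the weights used by the algorithm and any $\eta>0$, w.p.a.1 $(1-\eta)/s_j\le\hat d_j\le d_j$ for all $j$.*

**Proof.** (a) Abbreviate $\Phi(I)=\Phi(F,\iota_j,I)$. Accuracy gives $\|g_{I^c}\|^2\ge\Phi(I)/(1+\delta_n)$. At the minimizer for $\Phi(\emptyset)$, the rows in $I$ contribute at most $\Phi(\emptyset)-\Phi(I)$. Evaluating the $\bar h$-weighted sum of squares at that point gives

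$$\|g\|^2\le\frac{\Phi(\emptyset)}{1-\delta_n}+K^2\{\Phi(\emptyset)-\Phi(I)\}.$$

By Lemma 1, both $\|g\|^2$ and $\|g_{I^c}\|^2$ equal $\Phi_0(F,\iota_j)+o_p(n)$. The claims follow because

$$\Phi_0(F,\iota_j)\ge\min_{u_j=1}u'\mathcal Iu=s_j^{-2}\ge cn.$$

(b) By (T1), $\|\tilde\gamma-\gamma^0\|_F=O_p(1)$. By (6), every nonzero row of $\gamma^0$ has norm at least $c\sqrt{L/n}$, which eventually exceeds $2\lambda/n$. Each index in $B_0\triangle\mathcal A$ therefore has estimation error at least $\lambda/n$. Hence $|B_0\triangle\mathcal A|=O_p(nL^{-2/3})$, which is at most $m$ w.p.a.1.

The residual attaining $d_j$ has the form $\bar Zu$, with $u_j=1$ and support in some $S\in\mathcal S$. By (T1), $\|u\|\le C$. At most $2m$ of its nonzero entries lie outside $B_0$, so their absolute sum is at most $C\sqrt{2m}\le R$. Thus $u$ is feasible in (9), and $\hat d_j\le d_j$.

Now let $u$ solve (9). Again $\|u\|\le C$, so $\|u_{\mathcal A^c}\|_1\le R+C\sqrt m\le2R$. Outside $\mathcal A\cup\{j\}$, keep the $k_1=\lceil nL^{-1/4}\rceil$ entries of $u$ that are largest in absolute value, and delete the rest. The deleted part has norm at most $2R/\sqrt{k_1}\le2L^{-1/8}$. Hence

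$$\hat d_j\ge\|\bar M_F\bar Z_j\|-C\sqrt n\,L^{-1/8}$$

for some $F$ covered by part (a). This proves the lower bound. **Q.E.D.**

**Lemma 4.** *Suppose that the singular values of $\bar Z$ lie in $[c\sqrt n,C\sqrt n]$. Fix $C_1>0$ and put $f(e)=b(e,\mathcal A)$. For all large $n$:*

*(a) $\|b(y,B)-b(y,\mathcal A)\|\le C\lambda|B\triangle\mathcal A|^{1/2}/n$ for all $y$ and $B$.*

*(b) $b(\bar Z\beta+e,\mathcal A)=\beta+f(e)$ for all $\beta\in\mathbb R^{\mathcal A}$.*

*(c) For each $j$ there is an odd function $\varphi_j$ on $\mathbb R^n$ that equals $d_jf_j$ on the ball $\|e\|\le C_1\sqrt n$ and satisfies*

$$|\varphi_j(e)-\varphi_j(\tilde e)|\le\max_{g\in\mathcal G}|g'(e-\tilde e)|\qquad\text{for all }e,\tilde e.\tag{13}$$

**Proof.** (a) Let $x$ be the difference of the two solutions. Subtract their first order conditions and take the inner product with $x$. Coordinates penalized in both problems contribute a nonpositive amount, because subgradients are monotone. Coordinates penalized in neither contribute zero. Thus

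$$cn\|x\|^2\le\|\bar Zx\|^2\le\lambda\sum_{j\in B\triangle\mathcal A}|x_j|\le\lambda|B\triangle\mathcal A|^{1/2}\|x\|.$$

(b) This holds because the coordinates in $\mathcal A$ are not penalized.

(c) By strong convexity and symmetry, $f$ is continuous and odd. Comparison with $b=0$ gives $\|e-\bar Zf(e)\|\le\|e\|$. Every nonzero coordinate $l\notin\mathcal A$ satisfies $|\bar Z_l'(e-\bar Zf(e))|=\lambda$. On the ball, the number of such coordinates is at most

$$\|\bar Z\|^2\|e\|^2/\lambda^2\le CnL^{-2/3}\le m.$$

So for some $S\in\mathcal S$ and some $\varsigma\in\{-1,0,1\}^S$,

$$f_S(e)=(\bar Z_S'\bar Z_S)^{-1}(\bar Z_S'e-\lambda\varsigma),\qquad f_{S^c}(e)=0.$$

Along any segment in the ball, $f_j$ is a continuous selection from these finitely many affine functions. It is therefore piecewise affine. The gradient of each affine function is either zero or $r/\|r\|^2$, where $r=\bar M_{S\setminus j}\bar Z_j$. Since $\|r\|\ge d_j$, the function $d_jf_j$ satisfies (13) on the ball.

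Define

$$\psi(e)=\inf_{\|\tilde e\|\le C_1\sqrt n}\Big\{d_jf_j(\tilde e)+\max_{g\in\mathcal G}|g'(e-\tilde e)|\Big\}.$$

This extends $d_jf_j$ to $\mathbb R^n$ and satisfies (13). Take $\varphi_j(e)=(\psi(e)-\psi(-e))/2$. **Q.E.D.**

For $a\in U$, put $\sigma_a^2=a'\Omega a$ and $e_a=(\bar X-\bar Z\gamma^0)a$.

**Lemma 5.** *Under the hypotheses of Theorem 1, for $J=\mathcal A$ and for $J=\{1,\dots,q\}$,*

$$\max_{j\in J}d_j|f_j(e_a)|\le\sigma_a\sqrt{2\log|J|}+o_p(\sqrt L),\qquad \hat\sigma_a/\sigma_a\to_p1.\tag{14}$$

**Proof.** Condition on $Z$. This determines which members of $\mathcal H$ are accurate. Let $D=\operatorname{diag}(\omega(z_i))$ and $\Xi=D^{-1/2}\nu$. The rows of $\Xi$ are iid $N(0,\Omega)$, and $\xi=\Xi a/\sigma_a$ is standard normal.

Let $P$ project on the columns of $D^{-1/2}Z$. Write $\xi_1=P\xi$ and $\xi_2=(I_n-P)\xi$. The residual matrix used in Step 1 is

$$MX=MD^{1/2}(I_n-P)\Xi.$$

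It follows that the pair $(\hat h,\xi_2)$ is independent of $\xi_1$.

For an accurate $h\in\mathcal H$, let $\Gamma_h=\operatorname{diag}(\omega(z_i)/h(z_i))^{1/2}$. The weighted error is then $\sigma_a\Gamma_h\xi$. For $g$ in the corresponding set $\mathcal G$, the vector $\Gamma_h^{-1}g$ lies in the range of $P$. The diagonal entries of $\Gamma_h$ and $\Gamma_h^{-1}$ are bounded, and they equal $1+O(\delta_n)$ outside $I$. Fix $\eta>0$. By Lemma 3(a), w.p.a.1 all such $h$ and $g$ satisfy

$$\|\Gamma_hg\|\le1+\eta,\qquad \|(I_n-P)\Gamma_hg\|\le\|(\Gamma_h-\Gamma_h^{-1})g\|\le\eta.$$

Let $\varphi_j^h$ be the function from Lemma 4 for the weights $h$, and put

$$\psi_j^h(\xi_1,\xi_2)=\varphi_j^h\big(\sigma_a\Gamma_h(\xi_1+\xi_2)\big).$$

By (13), this function is $\sigma_a(1+\eta)$-Lipschitz in $\xi_1$ and $\sigma_a\eta$-Lipschitz in $\xi_2$. Let $\chi_j^h(\xi_2)$ be its expectation over $\xi_1$. Then $\chi_j^h$ is odd and $\sigma_a\eta$-Lipschitz. By (T3),

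$$\max_{j,h}|\chi_j^h(\xi_2)|\le\sigma_a\eta\big(\sqrt{2\log(q|\mathcal H|)}+O_p(1)\big).$$

Now condition also on $(\hat h,\xi_2)$, with $\hat h$ accurate. Applying (T3) to $\xi_1$ gives

$$\max_{j\in J}|\psi_j^{\hat h}-\chi_j^{\hat h}|\le\sigma_a(1+\eta)\big(\sqrt{2\log|J|}+O_p(1)\big).$$

Since $\|e_a\|\le C\|\xi\|$, w.p.a.1 $e_a$ lies in the ball of Lemma 4 for a suitable $C_1$. There $\psi_j^{\hat h}=d_jf_j(e_a)$. The first claim follows because $\log(q|\mathcal H|)=O(L)$ and $\eta$ is arbitrary.

For each accurate $h$, the conditional mean of $\|\bar M\Gamma_h\xi\|^2$ is $\operatorname{tr}(\bar M\Gamma_h^2)=n-q+o(n)$. By (T2), the deviations from these means are $o_p(n)$, uniformly over such $h$. This proves the second claim. **Q.E.D.**

### Proof of Theorem 1

Put $\eta=\epsilon/10$ and $T_{ja}=\hat d_j|b_j(\bar Xa,\mathcal A)|/\sigma_a$. By Lemma 4(b), $b_j(\bar Xa,\mathcal A)=a'\gamma_j^0+f_j(e_a)$. Lemma 3(b) and (14) imply that the following three statements hold together w.p.a.1.

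- For all $j\notin\mathcal A$ and all $a\in U$, $T_{ja}\le(1+\eta)\sqrt{2L}$.

- For each $j\in\mathcal A$, (3) and (6) provide an $a\in U$ with

$$T_{ja}\ge(1-\eta)(1+\epsilon)^2\big(\sqrt{2L}+\sqrt{2\log q_0}\big)-\sqrt{2\log q_0}-\eta\sqrt{2L}\ge(1+1.5\epsilon)\sqrt{2L}.$$

- For all $a\in U$, $(1+\epsilon)\hat\sigma_a/\sigma_a$ lies in $[1+0.8\epsilon,\ 1+1.2\epsilon]$.

Thus (4), applied to the true set, classifies every instrument correctly with a margin of order $\sqrt L$. We also have $\hat d_j\le C\sqrt n$. So if $j\in B_{t+1}\triangle\mathcal A$, then for some $a\in U$,

$$|b_j(\bar Xa,B_t)-b_j(\bar Xa,\mathcal A)|\ge c\sqrt{L/n}.$$

Sum the squares of these differences over $j$ and $a$, and use Lemma 4(a). For large $n$ and every $t$,

$$|B_{t+1}\triangle\mathcal A|\le C\,\frac nL\,\frac{\lambda^2}{n^2}\,|B_t\triangle\mathcal A|=CL^{-1/3}|B_t\triangle\mathcal A|\le\tfrac12|B_t\triangle\mathcal A|.$$

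Since $|B_0\triangle\mathcal A|<n\le2^T$, we obtain $B_T=\mathcal A$. This proves (ii).

Hence $\hat\gamma$ equals least squares on $\mathcal A$ w.p.a.1. Given $Z$ of full rank and the $\Omega_i$, the vectorized error of that estimator is exactly $N(0,V)$. This proves (i). **Q.E.D.**

### Proof of Theorem 2

Apply (10) with $\phi=1/(\omega(z_i)+\kappa)$. Since $cn\le n_*\le Cn$, it gives $\|\mathcal I/n_*-\Sigma\|_F\le C$. Both matrices have eigenvalues bounded above and below. Inverting them, and then inverting their principal submatrices, gives

$$\|n_*\mathcal I^{-1}-\Sigma^{-1}\|_F\le C,\qquad \big\|n_*^{-1}((\mathcal I^{-1})_{F^cF^c})^{-1}-((\Sigma^{-1})_{F^cF^c})^{-1}\big\|_F\le C\tag{15}$$

for every $F$.

Multiply $X$ on the right by $\Omega^{-1/2}$, and place all the signal in the first column. The other columns are then independent noise, so we may take $p=1$ and $\Omega=1$. In this proof, bars denote weighting by the true $\omega$. The weighted error is a standard normal vector $\xi$, independent of $Z$.

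*Candidate instruments.* We choose an integer $r=o(n)$ and disjoint sets $F$ and $J$ with

$$|F|=q_0-r,\qquad \log r=\log q_0+o(\log q),\qquad |J|-r=q^{1-o(1)}.\tag{16}$$

We also require that $(\Sigma^{-1})_{jl}=0$ whenever $j\in J$, $l\notin F$ and $l\ne j$.

In case (a), take $r=\lceil q_0/\log q\rceil$, any $F$ of the required size, and $J=F^c$.

In case (b), take $r=\lfloor\min(q_0,q-q_0)/(\Delta\log q)\rfloor$. Greedily choose a set $J$ of $2r$ mutually nonadjacent vertices in the graph of $\Sigma^{-1}$. For large $q$, they have at most $2r\Delta\le q_0-r$ neighbors. Since $q-2r\ge q_0-r$, we can choose $F\subseteq J^c$ of the required size containing all these neighbors.

In both cases the $J\times J$ block of $((\Sigma^{-1})_{F^cF^c})^{-1}$ is diagonal, with entries $1/(\Sigma^{-1})_{jj}$. Remove from $J$ every index whose row in either difference in (15) has norm above $1/\log q$. This removes $O(\log^2q)$ indices, so (16) still holds.

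The quadratic form $\Phi_0(F,\cdot)$ has matrix $((\mathcal I^{-1})_{F^cF^c})^{-1}$ on $\mathbb R^{F^c}$. Put $x_j=s_j\bar M_F\bar Z_j$. Apply Lemma 1 to vectors with at most two nonzero entries, with any set of size $q_0$ containing $F$ in the role of $\mathcal A$. By polarization,

$$\max_{j,l\in J}|x_j'x_l-1_{\{j=l\}}|=o_p(1).\tag{17}$$

*The prior.* Draw a uniformly random subset $S$ of $J$ with $r$ elements. Set $\gamma_j^0=ts_j$ for $j\in S$. Independently draw $\gamma_F^0\sim N(0,\rho^2I)$, and set all other coefficients to zero.

Let $\rho\to\infty$ with $n$ fixed. The prior probability of $\Theta(t)$ tends to one. The projection of $\bar X$ on the columns of $\bar Z_F$ is independent of $\bar M_F\bar X$ given $(Z,S)$. Its conditional law is normal, with a covariance that does not depend on $S$ and diverges on that column space. So this law approaches, in total variation, one that does not depend on $S$.

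The infimum in the theorem is therefore at most the best probability of recovering $S$ from $Z$ and

$$\bar M_F\bar X=t\sum_{j\in S}x_j+\bar M_F\xi.$$

*The Bayes rule fails.* The best rule minimizes $\|\bar M_F\bar X-t\sum_{j\in S'}x_j\|$ over subsets $S'\subseteq J$ of size $r$. Put $\zeta_j=x_j'\xi$. Exchanging $j\in S$ for $l\in J\setminus S$ strictly reduces this distance if

$$\zeta_l-\zeta_j>\tfrac t2\|x_j-x_l\|^2.$$

By (17), the right side is $t(1+o_p(1))$, uniformly in $j$ and $l$.

The expected maximum of $N$ iid standard normal variables is $\sqrt{2\log N}+O(1)$. Condition on $(Z,S)$ and apply (T4) and (T3), using (16) and (17). This gives

$$\max_{l\in J\setminus S}\zeta_l+\max_{j\in S}(-\zeta_j)\ge\sqrt{2\log q}+\sqrt{2\log q_0}-o_p(\sqrt{\log q}).$$

So an improving exchange exists w.p.a.1, and the probability of recovering $S$ tends to zero. **Q.E.D.**

### Proof of Theorem 3

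The proof of Theorem 1(ii) used only Lemmas 3 and 4 and (14). For parts (a) and (b), it therefore suffices to establish (14). In part (a), conclusion (i) then follows as before.

**(a)** Fix $a\in U$. Put $\omega_i=a'\Omega_ia/\sigma_a^2$ and $D=\operatorname{diag}(\omega_i)$. Then $E\omega_i=1$ and $\omega_i\le K^2$. Also $e_a=\sigma_aD^{1/2}\xi$, where $\xi$ is standard normal and independent of $(Z,D)$. Let $N=E[(\omega_i-1)z_iz_i']$. By (10), $\|N\|_F\le C$. Fix $\eta>0$.

*Step 1: few directions have inflated variance.* For a small fixed $\delta>0$, apply Lemma 1 with $h_i=1$, and also with $h_i^\delta=1+\delta(\omega_i-1)$. Mark the quantities of the second case by a superscript $\delta$. Because $E\omega_i=1$, expanding (5) gives $\kappa^\delta=\kappa+O(\delta^2)$. Hence, in operator norm,

$$\mathcal I^\delta=\mathcal I-\frac{n\delta}{(1+\kappa)^2}N+O(n\delta^2).$$

Let $|F\triangle\mathcal A|\le k$. Let $v$ be a unit vector with at most $k$ nonzero entries, all outside $F$. Put $g=M_FZv$, so that $cn\le\|g\|^2\le Cn$ by (T1). Let $v^0$ attain $\Phi_0(F,v)$. It is bounded and depends linearly on $v$.

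For $x\in\mathbb R^F$ we have $(v^0+x)'\mathcal I(v^0+x)\ge\Phi_0(F,v)+cn\|x\|^2$. Use the expansion of $\mathcal I^\delta$ and minimize over $x$. For small $\delta$ this gives

$$\Phi_0^\delta(F,v)\ge\Phi_0(F,v)-n\delta|v^{0\prime}Nv^0|-Cn\delta^2.$$

On the other hand, evaluating the weighted sum of squares at the unweighted minimizer gives

$$\Phi^\delta(F,v,\emptyset)\le\sum_i\frac{g_i^2}{h_i^\delta}\le\|g\|^2-\delta\,g'(D-I_n)g+Cn\delta^2.$$

Since $\|g\|^2=\Phi(F,v,\emptyset)$, Lemma 1 yields, uniformly in $F$ and $v$,

$$g'(D-I_n)g\le n|v^{0\prime}Nv^0|+Cn\delta+o_p(n).$$

At most $\ell_0=\lceil C/\delta^2\rceil$ eigenvalues of $N$ exceed $\delta$ in absolute value. If $v^0$ is orthogonal to the corresponding eigenvectors, then $|v^{0\prime}Nv^0|\le C\delta$. Choose $\delta$ small enough. Then w.p.a.1, for all $F$ and $v$ as above,

$$g'Dg\le(1+\eta)\|g\|^2\tag{18}$$

whenever $v$ satisfies at most $\ell_0$ homogeneous linear restrictions, which depend only on $F$.

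*Step 2: one subspace absorbs these directions.* Select $g_1,g_2,\dots$ from $\mathcal G$ for as long as the following is possible: the squared distance of $D^{1/2}g_r$ from the span of $D^{1/2}g_1,\dots,D^{1/2}g_{r-1}$ exceeds $1+2\eta$.

Suppose that $\ell$ vectors are selected, where $\ell$ is fixed. Let $G=(g_1,\dots,g_\ell)$. Then $\det(G'DG)>(1+2\eta)^\ell$, and $0<\det(G'G)\le1$.

Write $g_r\propto M_{S_r\setminus j_r}Z_{j_r}$, and put $F=\mathcal A\setminus\{j_1,\dots,j_\ell\}$. Each $g_r$ is orthogonal to $Z_F$ and lies in the span of $Z_{S_r}$. So $g_r=M_FZv_r$, with $v_r$ supported on $S_r\setminus F$. Together these supports have at most $\ell(m+1)\le k$ elements.

By Step 1, (18) holds on a subspace of codimension at most $\ell_0$ in the span of $G$. By the Courant–Fischer theorem, the compression of $D$ to this span has at most $\ell_0$ eigenvalues above $1+\eta$. All its eigenvalues are at most $K^2$. Therefore

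$$(1+2\eta)^\ell<\frac{\det(G'DG)}{\det(G'G)}\le K^{2\ell_0}(1+\eta)^\ell.$$

This is impossible when $\ell$ is a large enough constant. So w.p.a.1 the selection stops after a bounded number of steps. Let $P$ project on the span of the selected vectors $D^{1/2}g_r$. It has bounded rank, depends only on $(Z,D)$, and satisfies

$$\|(I_n-P)D^{1/2}g\|^2\le1+2\eta\qquad\text{for all }g\in\mathcal G.$$

*Step 3: concentration.* By (13), uniformly in $j$,

$$|\varphi_j(e_a)-\varphi_j(\sigma_aD^{1/2}(I_n-P)\xi)|\le C\|P\xi\|=O_p(1).$$

The subtracted term is an odd function of $\xi$ with Lipschitz constant $\sigma_a\sqrt{1+2\eta}$. Also $\varphi_j(e_a)=d_jf_j(e_a)$ for all $j$ w.p.a.1. Apply (T3) given $(Z,D)$. Since $\eta$ is arbitrary, the first claim in (14) follows.

Finally, $\|Me_a\|^2$ has conditional mean $\sigma_a^2\sum_iM_{ii}\omega_i$. By (12), this is $\sigma_a^2(n-q)+o_p(n)$. Then (T2) gives the second claim.

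**(b)** Let $W=Z\Pi$, and let $P$ project on its columns. Normality and conditional independence give $Z=WA+Z^\perp$, where $A$ is nonrandom and $Z^\perp$ has iid centered normal rows and is independent of $(W,\nu)$.

Given the data, draw $O$ uniformly from the orthogonal matrices that fix the columns of $W$. Then $(O'Z,\nu)$ has the same law as $(Z,\nu)$. The statistics in (14) depend only on the Gram matrix of $(Z,e_a)$. The pairs $(O'Z,e_a)$ and $(Z,Oe_a)$ have the same Gram matrix. So it suffices to prove (14) with $Oe_a$ in place of $e_a$.

Put $\rho=\|(I_n-P)e_a\|/\sqrt n$, which is $\sigma_a+o_p(1)$. With $\xi$ standard normal and independent of the data, we can represent

$$Oe_a=Pe_a+\rho\sqrt n\,\frac{(I_n-P)\xi}{\|(I_n-P)\xi\|}.$$

The quantities $\|Pe_a\|$, $\|P\xi\|$ and $\sqrt n-\|(I_n-P)\xi\|$ are all $O_p(1)$. Hence $\|Oe_a-\rho\xi\|=O_p(1)$.

By Lemma 4(c), $d_jf_j(Oe_a)=\varphi_j(\rho\xi)+O_p(1)$, uniformly in $j$. Given the data, $\varphi_j(\rho\xi)$ is odd and $\rho$-Lipschitz in $\xi$. So (T3) gives the first claim in (14). The second follows from $\|M\xi\|^2\sim\chi^2_{n-q}$.

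**(c)** Here $\tilde\gamma-\gamma^0=O_p(n^{-1/2})$, so $B_0=\mathcal A$ w.p.a.1. For each $a\in U$, $\|Z'M_{\mathcal A}\nu a\|=O_p(\sqrt n)=o_p(\lambda)$. By the first order conditions, $b(Xa,\mathcal A)$ is then least squares on $\mathcal A$ w.p.a.1. Its coordinates outside $\mathcal A$ are zero, so (4) rejects those instruments.

For $j\in\mathcal A$, (3) provides an $a\in U$ with $a'\gamma_j^0\ne0$. Since $\hat d_j\ge c\sqrt n$ w.p.a.1, the left side of (4) is at least of order $\sqrt n$. The right side is $O_p(\sqrt{\log n})$. Thus $B_1=\mathcal A$ w.p.a.1, and all later rounds return the same set. **Q.E.D.**
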